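# Pseudo-Balls in Centrally Symmetric Arrangements: A Sharp Vertex Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a simple hyperplane arrangement in $\mathbb{R}^d$ that is symmetric about a point $p$ lying on no hyperplane, every bounded pseudo-ball of radius $\sigma$ around $p$ is shown to contain at least $2^d\binom{\sigma+d}{d}$ vertices, as many as in the cubical grid. This determines, in every dimension, the minimum number of $(\le\sigma)$-facets of a generic centrally symmetric set of $2m$ points for all $\sigma\le m-d$. The bound implies both the Bárány–Lovász theorem and Reisner's inequality for zonoids. It also sharpens the analysis of Monte Carlo algorithms for Tukey depth on data that are symmetric about an optimal direction.

*Keywords:* hyperplane arrangements, $k$-facets, central symmetry, Tukey depth

## 1. Introduction

Let $H$ be a finite set of hyperplanes in $\mathbb{R}^d$, and let $p$ be a point on none of them. The *pseudo-distance* $\delta_H(p,q)$ is the number of hyperplanes that strictly separate $q$ from $p$. For an integer $\sigma\ge0$, the *pseudo-ball* of radius $\sigma$ is
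$$U_H(p,\sigma)=\{q\in\mathbb{R}^d:\delta_H(p,q)\le\sigma\}.$$
We write $D^k_H(p,\sigma)$ for the set of $k$-flats of the arrangement that meet it. Thus $D_H(p,\sigma)=D^0_H(p,\sigma)$ is its set of vertices.

These sets govern a family of algorithms for the *Tukey depth* $\operatorname{depth}(p,S)$, the least number of points of a finite set $S$ in a closed halfspace containing $p$. The algorithms pick a random flat of a dual arrangement, and they err by at most $\sigma$ if that flat meets the pseudo-ball around an optimal solution. To analyze them, Chen, Morin and Wagner [6] gave the bounds
$$|D_H(p,\sigma)|\ge\binom{\sigma+d}{d},\qquad |D^k_H(p,\sigma)|\ge\frac{2^{d-k}}{(d-k)!}\binom{\sigma+d-k}{d-k}\tag{1}$$
for arrangements in general position and suitable ranges of $\sigma$.

The factorial in the second bound pays for multiple counting in an induction. Without it, the bound for $k=0$ would read $2^d\binom{\sigma+d}{d}$. This is exactly the number of vertices within pseudo-distance $\sigma$ of the centre of a cell of the cubical grid. So one may ask when the factorial can be removed: *which arrangements have pseudo-balls at least as large as those of the grid?* We show that, for bounded pseudo-balls in simple arrangements, symmetry about $p$ is enough.

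### 1.1. Related Work

The first bound in (1) is due to Welzl [13] in the plane. Its proof in [6] uses Clarkson's count of $i$-bases [7]. For a different randomized approximation of Tukey depth, with directions chosen independently of the data, see Briend, Lugosi and Oliveira [5].

Under polarity, the vertices of a pseudo-ball become *$(\le\sigma)$-facets* of a point set. These are the oriented hyperplanes spanned by $d$ of the points that have at most $\sigma$ points strictly on their positive side. Aichholzer, García, Orden and Ramos [3] proved that $n$ points in general position have at least $(d+1)\binom{\sigma+d}{d}$ such facets for $\sigma<\lfloor n/(d+1)\rfloor$, and that this is tight. So the factor $2^d$ needs some hypothesis.

Ábrego, Dandurand and Fernández-Merchant [1] studied centrally symmetric sets in the plane in connection with crossing numbers; see also [2]. The planar bound $4\binom{\sigma+2}{2}$ belongs to that line of work, and we claim no novelty for it.

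Bárány and Lovász [4] used the Borsuk–Ulam theorem to prove that a centrally symmetric simple $d$-polytope has at least $2^d$ vertices. This is the case $\sigma=0$ of our question. Stanley [12] extended it to faces of every dimension. Reisner [10] used random polytopes to prove that every $d$-dimensional zonoid $Z$ centred at the origin satisfies $\operatorname{vol}(Z)\operatorname{vol}(Z^\circ)\ge4^d/d!$. We know of no earlier result giving the sharp constant for general $\sigma$ and $d\ge3$.

Our method borrows from OpenAI's proof of the symmetric Mahler conjecture [9]. There, $d$ linear forms are set equal to independent random boundary points of a planar domain, which defines a point of $\mathbb{C}^d$. The boundary feasibility lemma of [9] says that the probabilities that all the other forms then take values in the closed domain add up to at least $1$. It is proved by a mass estimate of the kind used for Lelong numbers [8]. We use the same random complex points. What we add is an identity that allows $\sigma$ violated constraints without any loss. No result of [8] or [9] is assumed below.

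### 1.2. New Results

We call $H$ *simple* if any $j$ of its hyperplanes with a common point meet in a flat of codimension $j$. Parallel hyperplanes are allowed. If $H$ is *symmetric about $p$*, that is, invariant under $x\mapsto2p-x$, then it consists of the walls of $m$ slabs centred at $p$. We call such an arrangement *generic* if it is simple, $m\ge d$, and the normals of any $d$ slabs are linearly independent. In that case $U_H(p,\sigma)$ is bounded exactly when $\sigma\le m-d$.

**Theorem 1.** *Let $H$ be a simple arrangement in $\mathbb{R}^d$ that is symmetric about a point $p$ lying on no hyperplane, and let $U_H(p,\sigma)$ be bounded. Then*
$$|D_H(p,\sigma)|\ge2^d\binom{\sigma+d}{d},$$
*and, for $1\le k\le d-1$,*
$$|D^k_H(p,\sigma)|\ge2^{d-k}\binom{\sigma+d-k+1}{d-k}.$$
*For every $m\ge d$ there is a generic symmetric arrangement of $2m$ hyperplanes with $|D^k_H(p,\sigma)|\le2^{d-k}\binom{\sigma+d}{d-k}$ for all $0\le k\le d-1$ and $0\le\sigma\le m-d$.*

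The lower bounds are therefore exact for vertices and lines. For the other flats they are asymptotically exact as $\sigma\to\infty$ with $d$ fixed.

**Theorem 2.** *(a) Let $S=-S$ be a set of $2m$ points in $\mathbb{R}^d$. Suppose that any $d$ points of $S$ with no antipodal pair are linearly independent, and that no hyperplane missing the origin contains $d+1$ points of $S$. Then, for $0\le\sigma\le m-d$, the number of $(\le\sigma)$-facets of $S$ is at least $2^d\binom{\sigma+d}{d}$. For each $m\ge d$, one such set attains equality for all these $\sigma$.*

*(b) Let $\mu$ be a probability measure on $\mathbb{R}^d$ that is symmetric about the origin and vanishes on every hyperplane, and let $0\le\epsilon\le1/2$. With probability at least $(2\epsilon)^d$, the hyperplane through $d$ independent samples from $\mu$ has mass at most $\epsilon$ on one side. This bound is best possible.*

For Tukey depth we consider the heuristic of [6] with parameter $k$, where $1\le k\le d-1$. The case $k=1$ goes back to Rousseeuw and Struyf [11]. Take $p$ as the origin, choose a uniformly random set $Q$ of $d-k$ points of $S$, and project $S\setminus Q$ orthogonally onto $Q^\perp$. The output $Y_k$ is the depth of the origin in this projection, which is an upper bound on $\operatorname{depth}(p,S)$. If $Q$ is linearly dependent, we put $Y_k=\infty$.

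Call $S$ *generically symmetric about the axis $v=(0,\dots,0,1)$* if

- $S$ is invariant under the mirror map $(y,t)\mapsto(-y,t)$ of $\mathbb{R}^{d-1}\times\mathbb{R}$;
- no point of $S$ has $t=0$; and
- $v\notin S$, and any $d$ or fewer members of $S\cup\{v\}$ with no mirror pair are linearly independent.

**Theorem 3.** *Let $S$ be a set of $n$ points that is generically symmetric about $v$. Let $\tau$ be the depth of the origin in the projection of $S$ onto $v$, and let $\sigma$ be an integer with $0\le\sigma\le n/4-d+1$. Then*
$$\Pr\{Y_1\le\tau+\sigma\}\ge\frac{2^{d-1}\binom{\sigma+d-1}{d-1}}{\binom{n}{d-1}},\qquad \Pr\{Y_k\le\tau+\sigma\}\ge\frac{2^{d-k}\binom{\sigma+d-k+1}{d-k}}{\binom{n}{d-k}}\quad(k\ge2).$$
*For $k=1$ and $k=2$, and every even $n$, equality is attained by a set with $\tau=\operatorname{depth}(p,S)=0$.*

Theorem 1 does not follow by inserting the Bárány–Lovász theorem into Clarkson's argument. If a generic symmetric arrangement has $e_i$ vertices at pseudo-distance $i$, then sampling $r$ slabs gives
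$$\sum_i e_i\binom{m-d-i}{r-d}\ge2^d\binom mr .$$
Solving this system for $e_0+\dots+e_\sigma$ involves alternating signs, which destroy the inequalities. Nor is there a bound level by level. The lines through the sides of a regular $2m$-gon have $e_i=2m$ for all $i\le m-2$, while the planar grid has $e_i=4(i+1)$.

The idea of our proof is to turn each slab into a strip in $\mathbb{C}$, and to grow all the strips at once from tiny discs around $0$. While the domains are discs, the expected number of complex vertices violating at most $\sigma$ constraints is exactly $\binom{\sigma+d}{d}$. As they grow, vertices enter and leave this count. However, the contributions of the $d+1$ vertices determined by any $d+1$ constraints add up to the squared modulus of a complex number, so the count never decreases. At the end, each real vertex is counted with weight at most $2^{-d}$.

Section 2 proves a weighted inequality for slabs that need not be symmetric, and deduces Theorem 1. Section 3 treats Tukey depth. Section 4 proves Theorem 2 and derives Reisner's inequality.

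## 2. Arrangements of Slabs

From now on $p$ is the origin, and $[m]=\{1,\dots,m\}$.

*Slabs and corners.* Consider $m$ slabs
$$\{x\in\mathbb{R}^d:-a_j\le\ell_j(x)\le b_j\},\qquad a_j,b_j>0,$$
where the $\ell_j$ are linear forms. Give the wall $\ell_j=b_j$ the weight $a_j/(a_j+b_j)$, and the wall $\ell_j=-a_j$ the weight $b_j/(a_j+b_j)$. A *corner* is a choice of $d$ slabs and of one wall of each. Its *weight* is the product of the weights of these walls. Its *level* is the number of slabs that do not contain the common point of these walls.

**Lemma 1.** *If any $d$ of the forms $\ell_j$ are linearly independent and $0\le\sigma\le m-d$, then the corners of level at most $\sigma$ have total weight at least $\binom{\sigma+d}{d}$.*

When $a_j=b_j$ for all $j$, every corner has weight $2^{-d}$. Letting all $a_j\to\infty$ instead recovers the first bound in (1). The hypotheses of Lemma 1 remain in force until its proof is complete.

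*Soft constraints.* Extend each $\ell_j$ to a complex linear form on $\mathbb{C}^d$. Let $F_j$ be a conformal bijection from the open unit disc onto a domain $\Omega_j\subset\mathbb{C}$, with $F_j(0)=0$ and $\kappa_j=F_j'(0)>0$. Let $g_j$ be its inverse.

Fix $\eta>0$ and a smooth probability density $\rho$ on $\mathbb{R}$ supported in $[-\eta,0]$. Let $R$ be its distribution function, with $R(-\infty)=0$. For $z\in\mathbb{C}^d$ and $s\in(-\infty,0)^m$, put
$$q_j(z,s)=\begin{cases}R\big(\log|g_j(\ell_j(z))|-s_j\big)&\text{if }\ell_j(z)\in\Omega_j,\\ 1&\text{otherwise.}\end{cases}$$
We regard $q_j$ as the probability that $z$ violates constraint $j$. Also put
$$\rho_j(z,s)=\rho\big(\log|g_j(\ell_j(z))|-s_j\big)$$
if $\ell_j(z)\in\Omega_j\setminus\{0\}$, and $\rho_j=0$ otherwise.

Both functions are smooth in $(z,s)$. Indeed, let $s$ range over a compact set. Then $q_j=\rho_j=0$ when $\ell_j(z)$ is near $0$, while $q_j=1$ and $\rho_j=0$ when $\ell_j(z)$ is outside a suitable compact subset of $\Omega_j$.

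For $I\subseteq[m]$, consider a sum of independent Bernoulli variables with means $q_j$, $j\notin I$. Let $P_I^{\le}(z,s)$ be the probability that this sum is at most $\sigma$, and $P_I^{=}(z,s)$ the probability that it equals $\sigma$. These are polynomials in the $q_j$. Conditioning on one variable gives
$$\frac{\partial P_I^{\le}}{\partial q_r}=-P^{=}_{I\cup\{r\}}\qquad(r\notin I).\tag{2}$$

*Complex corners.* Let $\xi_j$ have density $\rho$ and let $\theta_j$ be uniform on $[0,2\pi)$, all independent. For a $d$-element set $B\subseteq[m]$, define the random point $z_B(s)\in\mathbb{C}^d$ by
$$\ell_j(z_B(s))=F_j\big(e^{s_j+\xi_j+i\theta_j}\big)\qquad(j\in B).\tag{3}$$
The quantity we follow is
$$\Phi(s)=\sum_{|B|=d}\mathbb{E}\,P_B^{\le}(z_B(s),s).$$

At a point $z$ with $\ell_j(z)\in\Omega_j\setminus\{0\}$, the differential of $\log g_j(\ell_j(z))$ is the complex linear form
$$\alpha_j=\frac{g_j'(\ell_j(z))}{g_j(\ell_j(z))}\,\ell_j .$$
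For $T=\{j_0<\dots<j_d\}$, let $W_T\subset\mathbb{C}^d$ be the open set on which all $\alpha_j$, $j\in T$, are defined. On $W_T$ define the cofactors
$$c^T_{j_h}=(-1)^h\det(\alpha_j)_{j\in T\setminus\{j_h\}}.$$
By Cramer's rule,
$$\sum_{j\in T}c_j^T\alpha_j=0.\tag{4}$$

**Proposition 2.1.** *The derivative of $\Phi$ in a direction $\lambda\in\mathbb{R}^m$ is*
$$\partial_\lambda\Phi(s)=\frac1{(2\pi)^d}\sum_{|T|=d+1}\int_{W_T}P_T^{=}\,\Big(\prod_{j\in T}\rho_j\Big)\operatorname{Re}\Big[\Big(\sum_{r\in T}\overline{c_r^T}\Big)\Big(\sum_{j\in T}\lambda_jc_j^T\Big)\Big]\,dV,\tag{5}$$
*where $dV$ is Lebesgue measure on $\mathbb{C}^d$.*

*Proof.* The integrands in (5) are continuous and compactly supported in $W_T$, because any $d$ of the forms $\ell_j$ are coordinates on $\mathbb{C}^d$. The functions averaged in $\Phi$ are smooth, and $(\xi,e^{i\theta})$ ranges over a compact set. So we may differentiate under the expectation.

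Fix $B$ and write $\dot z=\partial_\lambda z_B(s)$. Differentiating (3) gives $\alpha_j(\dot z)=\lambda_j$ for $j\in B$. For $r\notin B$,
$$\partial_\lambda\big[q_r(z_B(s),s)\big]=\rho_r\cdot\big(\operatorname{Re}\alpha_r(\dot z)-\lambda_r\big),$$
where the right side is read as $0$ if $\alpha_r$ is undefined. By (2),
$$\partial_\lambda\Phi=\sum_B\sum_{r\notin B}\mathbb{E}\Big[P^{=}_{B\cup\{r\}}\,\rho_r\cdot\big(\lambda_r-\operatorname{Re}\alpha_r(\dot z)\big)\Big].\tag{6}$$

For $j\in B$, the variables $\ell_j(z_B)$ are independent, with planar densities $\rho_j|g_j'/g_j|^2/(2\pi)$. Hence $z_B$ has density
$$(2\pi)^{-d}\,\big|\det(\alpha_j)_{j\in B}\big|^2\prod_{j\in B}\rho_j .$$
With $T=B\cup\{r\}$, the squared modulus here is $|c_r^T|^2$. Applying (4) to $\dot z$ gives
$$c_r^T\big(\lambda_r-\alpha_r(\dot z)\big)=\sum_{j\in T}\lambda_jc_j^T.$$
Multiply this by $\overline{c_r^T}$ and take real parts. It follows that the term $(B,r)$ of (6) equals
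$$\frac1{(2\pi)^d}\int_{W_T}P_T^{=}\Big(\prod_{j\in T}\rho_j\Big)\operatorname{Re}\Big[\overline{c_r^T}\sum_{j\in T}\lambda_jc_j^T\Big]dV .$$
Summing over $r\in T$, and then over $T$, gives (5). □

**Proposition 2.2.** *If $F_j(w)=\kappa_jw$ for every $j$, then $\Phi(s)=\binom{\sigma+d}{d}$ for all $s$.*

*Proof.* Here $\alpha_j=\ell_j/\ell_j(z)$. Applying (4) to the vector $z$ itself gives $\sum_{j\in T}c_j^T=0$. By (5), $\Phi$ is constant on $(-\infty,0)^m$.

To find the constant, take $s_j=-(m+1-j)t$ and let $t\to\infty$. Fix $B$, $\xi$ and $\theta$, and let $h=\max B$. Let $u$ be the vector with $\ell_h(u)=1$ and $\ell_j(u)=0$ for $j\in B\setminus\{h\}$. By (3),
$$e^{-s_h}z_B(s)\longrightarrow\kappa_he^{\xi_h+i\theta_h}u .$$
For $r\notin B$ we have $\ell_r(u)\ne0$, since otherwise $d$ of the forms would vanish on $u$. So $e^{-s_r}|\ell_r(z_B)|$ tends to $\infty$ if $r<h$, and to $0$ if $r>h$.

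Thus, for large $t$, we have $q_r=1$ for the $h-d$ indices $r<h$ outside $B$, and $q_r=0$ for $r>h$. It follows that $P_B^{\le}$ tends to $1$ if $B\subseteq[\sigma+d]$, and to $0$ otherwise. Bounded convergence finishes the proof. □

**Proposition 2.3.** *For any choice of the maps $F_j$ and any $t<0$,*
$$\Phi(t,\dots,t)\ge\binom{\sigma+d}{d}.$$

*Proof.* For $\lambda=(1,\dots,1)$, the bracket in (5) is $\big|\sum_{j\in T}c_j^T\big|^2$. Hence $\Phi(t,\dots,t)$ is nondecreasing in $t$, and it suffices to compute its limit as $t\to-\infty$.

Fix $B$, $\xi$ and $\theta$. By (3), $e^{-t}z_B$ tends to the point $z^0$ with $\ell_j(z^0)=\kappa_je^{\xi_j+i\theta_j}$ for $j\in B$. Consequently $e^{-t}g_r(\ell_r(z_B))\to\ell_r(z^0)/\kappa_r$. The function $x\mapsto R(\log x)$ is continuous on $[0,\infty)$, so
$$q_r\longrightarrow R\big(\log|\ell_r(z^0)/\kappa_r|\big).$$
By bounded convergence, the limit of $\Phi(t,\dots,t)$ depends on the maps $F_j$ only through the numbers $\kappa_j$. It is therefore the same as for the maps $w\mapsto\kappa_jw$, and Proposition 2.2 applies. □

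*Proof (of Lemma 1).* Take $\Omega_j=\{w\in\mathbb{C}:-a_j<\operatorname{Re}w<b_j\}$. Up to an affine map, $F_j$ is the logarithm of a Möbius transformation. It extends continuously to all but two points of the unit circle, and its boundary values have real part $b_j$ or $-a_j$.

The function $\operatorname{Re}F_j$ is bounded and harmonic, and it vanishes at $0$. So $\operatorname{Re}F_j(e^{i\theta_j})$ has mean zero. This means that it selects each wall of slab $j$ with probability equal to the weight of that wall.

Let $\xi'_j$ be independent variables with a fixed smooth density supported in $[-1,0]$, and take $\xi_j=\eta\xi_j'$ and $s=(-\eta,\dots,-\eta)$. As $\eta\to0$, the point $z_B$ converges almost surely to the point $z_B^*$ with $\ell_j(z_B^*)=F_j(e^{i\theta_j})$ for $j\in B$. The forms $\ell_j$ are real, so $x_B=\operatorname{Re}z_B^*$ is the common point of the selected walls. Each corner on the slabs of $B$ is selected with probability equal to its weight.

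If slab $r$ does not contain $x_B$, then $\ell_r(z_B^*)$ lies outside the closure of $\Omega_r$, and so $q_r=1$ for all small $\eta$. Therefore $P_B^{\le}$ is eventually $0$ whenever the selected corner has level greater than $\sigma$. Since $0\le P_B^{\le}\le1$, Proposition 2.3 and Fatou's lemma give
$$\binom{\sigma+d}{d}\le\limsup_{\eta\to0}\Phi(-\eta,\dots,-\eta)\le\sum_B\Pr\{\text{the corner selected on $B$ has level}\le\sigma\}.$$
The last sum is the total weight in the lemma. □

*The nested arrangement.* Choose $m\ge d$ forms, any $d$ of them independent, and build symmetric slabs from them one at a time. The first $d$ widths are arbitrary. Make each later slab so wide that its interior contains every vertex of the earlier slabs. No $d+1$ walls have a common point, since the latest of them would pass through an earlier vertex. So this arrangement is generic.

**Lemma 2.** *For $0\le\sigma\le m-d$, only walls of the first $\sigma+d$ slabs of the nested arrangement meet $U_H(p,\sigma)$.*

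*Proof.* A point of $U_H(p,\sigma)$ lies in at least $d$ of the first $\sigma+d$ slabs. Any $d$ of these intersect in a parallelotope. Its vertices, and hence all its points, are interior to every later slab. □

*Proof (of Theorem 1).* The upper bound follows from Lemma 2, because a $k$-flat is determined by $d-k$ walls of distinct slabs. For the lower bounds, write the slabs as $|\ell_j|\le1$.

*Vertices.* Let $\varphi(x)$ be the $(\sigma+1)$-st largest of the numbers $|\ell_j(x)|$, so that $U_H(p,\sigma)=\{\varphi\le1\}$. Boundedness means that $\varphi$ is positive on the unit sphere. Any $d-1$ forms vanish together on some nonzero vector, so $m\ge\sigma+d$.

Approximate $(\ell_1,\dots,\ell_m)$ by a sequence of families in which any $d$ forms are independent. Their functions $\varphi$ converge uniformly on the sphere, so their pseudo-balls eventually lie in a fixed bounded set. By Lemma 1, each family has at least $2^d\binom{\sigma+d}{d}$ corners of level at most $\sigma$.

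Pass to a subsequence along which these corners use the same indices and signs, and their points converge. Each limit lies in $U_H(p,\sigma)$ and on the corresponding $d$ hyperplanes of $H$. Since $H$ is simple, the limits are distinct vertices.

*Lines.* Orient a line $L$ of the arrangement. A hyperplane that crosses $L$ separates an open ray of $L$ from $p$, and this ray points either forward or backward. Among any $\sigma+2$ crossings of the forward kind, the last one is separated from $p$ by the hyperplanes of the other $\sigma+1$. The backward kind is similar. So $L$ contains at most $2(\sigma+1)$ points of $D_H(p,\sigma)$. Every vertex is on $d$ lines, and therefore
$$|D^1_H(p,\sigma)|\ge\frac{d}{2(\sigma+1)}\,2^d\binom{\sigma+d}{d}=2^{d-1}\binom{\sigma+d}{d-1}.\tag{7}$$

*Other flats.* No flat of the arrangement contains the origin. Hence a generic linear subspace of dimension $d-k+1$ meets every flat of codimension at most $d-k+1$ transversally, and misses the others. The induced arrangement is simple and symmetric, and its pseudo-ball is the section of $U_H(p,\sigma)$. Its lines are sections of distinct $k$-flats. Applying (7) in dimension $d-k+1$ gives the stated bound. □

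## 3. Approximations for Tukey Depth

We now prove Theorem 3.

*The dual arrangement.* After changing the sign of $t$ if necessary, exactly $\tau\le n/2$ points of $S$ have $t<0$. The other points form $m\ge n/4$ mirror pairs. To each point $(y,t)$ with $t>0$, assign the hyperplane
$$\{x\in\mathbb{R}^{d-1}:y\cdot x+t=0\}.$$
It strictly separates $x$ from the origin exactly when $(y,t)\cdot(x,1)<0$. By the independence assumption, these hyperplanes form a generic symmetric arrangement $H$ in $\mathbb{R}^{d-1}$. Its pseudo-ball of radius $\sigma$ is bounded, because $\sigma\le m-(d-1)$.

### 3.1. Analysis of the Heuristic

Take a flat in $D^{k-1}_H(0,\sigma)$, and let $Q$ be the set of $d-k$ points that define it. Choose a point $x$ of this flat in the pseudo-ball, and put $w=(x,1)$. Then $w\in Q^\perp$, and at most $\tau+\sigma$ points of $S$ have negative inner product with $w$.

The points of $S$ orthogonal to $w$ include no mirror pair, because no point has $t=0$. So there are at most $d-1$ of them, and they are linearly independent. We can therefore perturb $w$ within $Q^\perp$ so that those outside $Q$ get a positive inner product and no other sign changes. This shows that $Y_k\le\tau+\sigma$.

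Distinct flats give distinct sets $Q$, so
$$\Pr\{Y_k\le\tau+\sigma\}\ge\frac{|D_H^{k-1}(0,\sigma)|}{\binom n{d-k}}.\tag{8}$$
Theorem 1 in dimension $d-1$ now gives both inequalities of Theorem 3.

Suppose that the axis is an optimal direction, so that $\tau=\operatorname{depth}(p,S)$, and that $\sigma\ge1$. Then the best of $\lceil(n/(2\sigma))^{d-k}\rceil$ runs has error at most $\sigma$ with probability at least $1-1/e$. For inputs in general position, the corresponding numbers of runs in [6] are $(n/\sigma)^{d-1}$ for $k=1$, and $(d-k)^{d-k}(n/(2\sigma))^{d-k}$ for general $k$.

### 3.2. A Worst-Case Input

Take the nested arrangement of $m=n/2$ slabs $|y_j\cdot x|\le1$ in $\mathbb{R}^{d-1}$, and let $S=\{(\pm y_j,1):j\in[m]\}$. Since the arrangement is generic, $S$ is generically symmetric. Also $\tau=\operatorname{depth}(p,S)=0$.

Suppose that a sample $Q$ gives $Y_k\le\sigma$. Then some nonzero $w=(x,t)\in Q^\perp$ has nonpositive inner product with at most $\sigma$ points of $S\setminus Q$. If $t\le0$, every mirror pair contains a point with nonpositive inner product, and at least $m-(d-1)>\sigma$ of these points are outside $Q$. So $t>0$, and we may assume that $t=1$.

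Then $x$ lies in the pseudo-ball and on the flat defined by $Q$. Hence (8) is an equality. By Lemma 2 its numerator is at most $2^{d-k}\binom{\sigma+d-1}{d-k}$, which matches the lower bound for $k=1$ and $k=2$. This completes the proof of Theorem 3. □

## 4. Point Sets and Distributions

*Proof (of Theorem 2).* (a) The hyperplanes $\{x:y\cdot x=1\}$, $y\in S$, form a generic symmetric arrangement. A vertex $x$ corresponds to the hyperplane $\{y:y\cdot x=1\}$ spanned by $d$ points of $S$. The pseudo-distance of $x$ from the origin is the number of points strictly beyond that hyperplane. So the vertices of the pseudo-ball correspond to the $(\le\sigma)$-facets that have the origin strictly on their negative side.

There are no other $(\le\sigma)$-facets. Indeed, an open halfspace whose closure contains the origin contains a point from at least $m-d+1>\sigma$ antipodal pairs. Both claims now follow from Theorem 1.

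(b) We may assume that $\epsilon<1/2$. Let $X_1,\dots,X_m$ be independent samples from $\mu$. Let $M$ be the mass beyond the hyperplane through $X_1,\dots,X_d$, as seen from the origin. By symmetry, this is the lighter side.

Almost surely, Lemma 1 applies to the slabs $|X_j\cdot x|\le1$. The levels of all $2^d\binom md$ corners have the same distribution, namely that of a variable that is binomial with parameters $m-d$ and $2M$ when $M$ is given. Taking expectations with $\sigma=\lfloor2\epsilon m\rfloor$ and $m$ large gives
$$\Pr\{\operatorname{Bin}(m-d,2M)\le\sigma\}\ge\binom{\sigma+d}{d}\Big/\binom md .$$
As $m\to\infty$, the right side tends to $(2\epsilon)^d$. By the law of large numbers, the upper limit of the left side is at most $\Pr\{M\le\epsilon\}$.

For sharpness, take the extremal set from (a), and spread mass $1/(2m)$ uniformly over a ball of a fixed tiny radius around each point. With probability $1-O(d^2/m)$, the $d$ samples come from distinct antipodal pairs. They then correspond to a uniformly random vertex, and $2mM$ is at least the pseudo-distance of that vertex. Hence $\Pr\{M\le\epsilon\}\le(2\epsilon)^d+o(1)$ as $m\to\infty$. □

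*Reisner's inequality.* Let $u$ be a symmetrically distributed random unit vector that lies in any given hyperplane through the origin with probability $0$. Let $Z$ be the zonoid with support function $h(x)=\mathbb{E}|u\cdot x|$. For independent copies $u_j$ of $u$, the standard volume formula for zonoids reads
$$\operatorname{vol}(Z)=\frac{2^d}{d!}\,\mathbb{E}|\det(u_1,\dots,u_d)|.$$

Let $\mu$ be the law of $u/t$, where $t$ is uniform on $(0,1)$ and independent of $u$. The hyperplane through $d$ samples is $\{y:y\cdot x=1\}$, where $x$ solves $u_j\cdot x=t_j$ for all $j$. On the unit ball, $x$ has the constant density
$$2^{-d}\,\mathbb{E}|\det(u_1,\dots,u_d)|=\frac{d!\operatorname{vol}(Z)}{4^d},$$
and the mass beyond the hyperplane is $h(x)/2$. This mass is nondecreasing along rays from the origin. So, for small $\epsilon>0$, the event $M\le\epsilon$ is the event $x\in2\epsilon Z^\circ$. Theorem 2(b) becomes
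$$\operatorname{vol}(Z)\operatorname{vol}(Z^\circ)\ge\frac{4^d}{d!}.$$
Scaling and approximation extend this to all full-dimensional centred zonoids.

## 5. Concluding Remarks

The results of this paper are

1. the exact minimum numbers of vertices and lines that meet a bounded pseudo-ball around the centre of a simple symmetric arrangement, and the asymptotic minimum for the other flats;
2. a weighted inequality for slabs that contains both the vertex bound of Chen, Morin and Wagner and the theorem of Bárány and Lovász; and
3. the exact worst-case success probabilities of the heuristics with $k=1$ and $k=2$, for errors up to $n/4-d+1$, on data that are generically symmetric about an optimal direction.

For $k\ge2$, the two bounds of Theorem 1 differ in lower-order terms, and we have not closed this gap. When $\sigma=0$, Stanley's theorem [12] shows that the minimum is the upper value $2^{d-k}\binom{\sigma+d}{d-k}$. We expect this to hold for every $\sigma$.
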